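\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\ga}{\mathcal G}
\newcommand{\R}{\mathsf R}
\newcommand{\Plays}{\mathit{Plays}_*}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\FUS}{\mathrm{FUS}}
\newcommand{\run}[2]{\xrightarrow{#1/#2}}

\title{Fully-Uniform Strategies by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
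We study turn-based games on finite arenas whose objectives are written in LTL with an extra modality $\R$. This modality ranges over all plays of the arena related to the current one, and the relation is given by a finite state transducer. Maubert and Pinchinat proved that the existence of a winning strategy, called fully-uniform, can be decided in $\max(2,n)$-EXPTIME for formulas with $n$ nested modalities $\R$. We give a simpler proof, which yields the same bounds and finite-memory strategies. Instead of building a new arena and a new transducer for each level of nesting, we attach to each finite play a summary of depth $k$. One induction shows that this summary determines whether a formula of depth at most $k$ can be enforced. The only tools are the subset construction and the classic solution of LTL games.
\end{abstract}

\noindent\textbf{Keywords:} games on graphs, epistemic temporal logic, transducers, uniform strategies.

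\section{Introduction}

In an infinite game on a graph, an objective is usually checked on each play separately. Some objectives compare plays. To keep a secret from an observer, for instance, a player must ensure that at every moment some play which looks the same to the observer is one where the secret is false.

Maubert and Pinchinat \cite{MP12} introduced a language for such objectives. It extends Linear-time Temporal Logic (LTL) with a modality $\R$ that inspects the plays related to the current one. When $\R$ ranges over all plays of the arena, a strategy that enforces the objective is called \emph{fully-uniform}. Opacity and diagnosability are among their examples. Their main theorem concerns finite arenas and relations recognized by finite state transducers. It places the existence of a fully-uniform strategy in 2-EXPTIME for formulas of $\R$-depth $n\le 2$, and in $n$-EXPTIME for $n>2$. These bounds are tight \cite{MPB13,BMP15}.

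Their proof reduces an instance of depth $n+1$ to an instance of depth $n$. A powerset arena is built and shown to compute information sets. The transducer is lifted to this arena by composing it with two others, and the semantics of $\R$ is transferred along the lift. The innermost modalities are then removed by LTL model checking, and after $n$ rounds an LTL game is solved. To our knowledge, later accounts and applications \cite{MPB13,MP14,AMP14,BMP15} all rely on this iterated elimination; \cite{BMP15} organizes it around an information set automaton.

We prove the theorem without reducing one instance to another. Two choices make this possible. First, we strengthen the statement: for any set $X$ of positions, we compute all the finite plays from which a player who controls $X$ can enforce the formula. Synthesis is the case where $X$ belongs to Player~1, and evaluating a formula under $\R$ is the case $X=\emptyset$. The statement therefore serves as its own induction hypothesis. Second, we define directly the information about a play that matters at depth $k$. This \emph{summary} is given by a one-line recursion that uses the original transducer at every level, and the ordinary subset construction updates it. No transducer has to be lifted, and $\R$ is only ever interpreted in the original arena.

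The ingredients have precedents. Summaries adapt van der Meyden's $k$-trees \cite{Mey98}, which are used to model check knowledge and time under perfect recall \cite{MS99,BMMR18}. The adaptation consists in recording transducer states, as the powerset arena of \cite{MP12} does; a summary of depth one is essentially a position of that arena. The update is the classic product of a transducer with an automaton \cite{Ber79}. Bekker and Goranko \cite{BG08} used this product to show that modal formulas define regular sets in rational Kripke models, in a setting without LTL operators or games. Replacing subformulas by fresh propositions is standard for CTL$^*$ and ATL$^*$ \cite{EL87,AHK02}, and is also done in \cite{MP12}. Our contribution is the shorter proof obtained by combining these ideas. It uses no lemma of \cite{MP12}.

Sections~\ref{sec-uniform} and~\ref{sec-regular} recall the logic and the transducers. Section~\ref{sec-synthesis} states and proves the theorem, and Section~\ref{sec-discussion} compares the two proofs.

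\section{Uniform properties}
\label{sec-uniform}

An \emph{arena} $\ga=(V,E,v_I,\ell)$ is a finite directed graph $(V,E)$ with an initial position $v_I$ and a labelling $\ell$ of positions by finite sets of atomic propositions. The positions are split as $V=V_1\uplus V_2$ between Players~1 and~2. A \emph{play} is a finite or infinite path that starts in $v_I$, and $\Plays$ is the set of finite plays. For a path $\pi=v_0v_1\ldots$ we write $\pi[i]=v_i$ and $\pi[0,i]=v_0\ldots v_i$. For a word $w\in V^*$, $|w|$ is its length and $\last(w)$ its last letter, with $\last(\epsilon)=\epsilon$.

Let $X$ be a set of vertices of a graph. An \emph{$X$-strategy} $\sigma$ chooses a successor for each finite path that ends in $X$ and can be extended. An infinite path $\pi$ \emph{follows $\sigma$ from time $i$} if $\pi[j+1]=\sigma(\pi[0,j])$ whenever $j\ge i$ and $\pi[j]\in X$. A strategy for Player~1 is a $V_1$-strategy. As in \cite{MP12}, objectives constrain infinite plays only.

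\subsection{Syntax}

Formulas are generated by the following grammar, where $p$ is an atomic proposition:
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \bigcirc\varphi \mid \varphi\,\mathsf U\,\varphi \mid \R\varphi .
\]
The \emph{depth} of a formula is the largest number of nested occurrences of $\R$ in it. Formulas of depth $0$ are the LTL formulas.

\subsection{Semantics}

Fix a relation ${\leadsto}\subseteq\Plays\times\Plays$. Formulas are evaluated at a time $i$ of an infinite play $\pi$. A proposition $p$ holds if $p\in\ell(\pi[i])$, and the Boolean connectives, ``next'' ($\bigcirc$) and ``until'' ($\mathsf U$) have their LTL meaning. Finally,
\[
\pi,i\models\R\psi \quad\text{if}\quad \pi',j\models\psi \text{ for all infinite plays $\pi'$ and all $j$ with } \pi[0,i]\leadsto\pi'[0,j].
\]

\begin{definition}[\cite{MP12}]
A strategy $\sigma$ for Player~1 is \emph{$(\leadsto,\varphi)$-fully-uniform} if $\pi,0\models\varphi$ for every infinite play $\pi$ that follows $\sigma$ from time $0$.
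\end{definition}

We will work with the following more general notion.

\begin{definition}
For $X\subseteq V$, a finite play $\rho$ belongs to $\Win_X(\varphi)$ if there is an $X$-strategy $\sigma$ such that $\pi,|\rho|-1\models\varphi$ for every infinite play $\pi$ that extends $\rho$ and follows $\sigma$ from time $|\rho|-1$.
\end{definition}

Every path follows the unique $\emptyset$-strategy. So both the synthesis problem and the modality $\R$ can be expressed by these sets:
\begin{align}
\text{a $(\leadsto,\varphi)$-fully-uniform strategy exists} &\iff v_I\in\Win_{V_1}(\varphi), \label{eq-top}\\
\pi,i\models\R\psi &\iff \rho'\in\Win_\emptyset(\psi)\text{ whenever }\pi[0,i]\leadsto\rho'. \label{eq-R}
\end{align}

\subsection{LTL games}

An \emph{LTL game} $(H,Y,\theta)$ consists of a finite labelled graph $H$, a set $Y$ of vertices and an LTL formula $\theta$. A vertex is \emph{winning} if, for some $Y$-strategy, every infinite path that starts there and follows the strategy satisfies $\theta$ at time $0$. We use one classic result, which goes back to \cite{PR89} and is also the last step of \cite{MP12}.

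\begin{proposition}
\label{prop-ltl}
If $H$ has $m$ vertices, the winning vertices of $(H,Y,\theta)$, together with finite-memory winning strategies, can be computed in time $(2m)^{2^{O(|\theta|)}}$.
\end{proposition}

\begin{proof}
One can build in time $2^{2^{O(|\theta|)}}$ a deterministic parity automaton for $\theta$ with $2^{2^{O(|\theta|)}}$ states and $2^{O(|\theta|)}$ priorities \cite{VW94,Pit07}. Its product with $H$ is a parity game, in which we send dead ends to a sink won by the owner of $Y$. A parity game with $M$ vertices and $d$ priorities can be solved, with a positional winning strategy, in time $M^{O(d)}$ \cite{Jur00}. Such a strategy is a strategy in $H$ whose memory is the state of the automaton.
\end{proof}

\section{Regular relations}
\label{sec-regular}

A \emph{finite state transducer} over $V$ is a tuple $T=(Q,q_I,Q_F,\Delta)$, with a finite set of states $Q$, an initial state $q_I$, accepting states $Q_F\subseteq Q$, and transitions
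\[
\Delta\subseteq Q\times(V\cup\{\epsilon\})\times(V\cup\{\epsilon\})\times Q .
\]
A transition $(q,a,b,q')$ reads $a$ and writes $b$. We write $q\run{w}{u}q'$ if some sequence of transitions from $q$ to $q'$, possibly empty, reads the word $w$ and writes the word $u$. The relation recognized by $T$ is
\[
[T]=\{(w,u)\mid q_I\run{w}{u}q\text{ for some }q\in Q_F\}.
\]
Relations of this form are called regular in \cite{MP12} and rational in \cite{Ber79}. They need not be equivalences, and they need not preserve length.

\section{Automated synthesis of fully-uniform strategies}
\label{sec-synthesis}

An \emph{instance} is a triple $(\ga,T,\varphi)$ made of a finite arena, a transducer with $[T]\subseteq\Plays\times\Plays$, and a formula. We write $\leadsto$ for $[T]$. The size of the instance is $|V|+|Q|+|\varphi|$; propositions that do not occur in $\varphi$ are ignored. Let $\exp^0(x)=x$ and $\exp^{k+1}(x)=2^{\exp^k(x)}$.

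\begin{definition}
$\FUS$ is the problem of deciding, given an instance, whether Player~1 has a $(\leadsto,\varphi)$-fully-uniform strategy. $\FUS_n$ is its restriction to formulas of depth $n$.
\end{definition}

\begin{theorem}[Maubert and Pinchinat]
\label{theo-main}
The problem $\FUS_n$ belongs to $\max(2,n)$-\textup{EXPTIME}. More precisely, it can be solved in time
\[
N^{2^{O(|\varphi|)}},\qquad\text{where } N=\exp^n\big(2|Q|(|V|+1)\big).
\]
\end{theorem}

\begin{corollary}
$\FUS$ is decidable.
\end{corollary}

We define summaries in Section~\ref{sec-summaries}, carry out the induction in Section~\ref{sec-induction}, and bound the running time in Section~\ref{sec-complexity}.

\subsection{Summaries}
\label{sec-summaries}

\begin{definition}
\label{def-summary}
The \emph{summary of depth $k$} of a word $w\in V^*$ is defined by
\[
s_0(w)=\last(w),\qquad
s_{k+1}(w)=\Big(\last(w),\ \big\{(q,s_k(u))\ \big|\ q_I\run{w}{u}q\big\}\Big).
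\]
It lies in the finite set $S_k$, where $S_0=V\cup\{\epsilon\}$ and $S_{k+1}=S_0\times\mathcal P(Q\times S_k)$. We write $\pos(s)$ for the last letter recorded in $s\in S_k$.
\end{definition}

\begin{lemma}
\label{lem-update}
For each $k$ there is a map $(s,v)\mapsto s\cdot v$ from $S_k\times V$ to $S_k$ such that $s_k(wv)=s_k(w)\cdot v$ for all $w\in V^*$ and $v\in V$. This map and $s_k(\epsilon)$ can be computed, from those of the previous depth, in time polynomial in $|S_k|$.
\end{lemma}

\begin{proof}
For $k=0$, let $s\cdot v=v$. Assume the claim for $k$, and put $s\cdot\epsilon=s$. Consider the nondeterministic automaton with $\epsilon$-moves that has states $Q\times S_k$, initial state $(q_I,s_k(\epsilon))$, and transitions
\[
(q,s)\xrightarrow{a}(q',s\cdot b)\qquad\text{for }(q,a,b,q')\in\Delta\text{ and }s\in S_k .
\]
Its runs are the runs of $T$, annotated at each step with the summary of the output written so far. Hence the set of states it can reach by reading $w$ is the second component of $s_{k+1}(w)$. The subset construction now gives the map: let $(x,I)\cdot v=(v,I')$, where $I'$ is the set of states reachable from $I$ by reading $v$. Each value of this map, as well as $s_{k+1}(\epsilon)$, is found by a graph search in the automaton.
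\end{proof}

Let $H_k$ be the graph whose vertices are the summaries $s_k(\rho)$ of finite plays. It has an edge from $s$ to $s\cdot v$ whenever $(\pos(s),v)\in E$, and $s$ is labelled by $\ell(\pos(s))$. It is computed by a search from $s_k(\epsilon)\cdot v_I$.

Since $\pos(s_k(\rho)\cdot v)=v$, the edges leaving $s_k(\rho)$ correspond one-to-one to the moves available after $\rho$. So for each finite play $\rho$, the map
\begin{equation}
\label{eq-paths}
\rho\,v_1v_2\ldots\ \longmapsto\ s_k(\rho)\ s_k(\rho v_1)\ s_k(\rho v_1v_2)\ldots
\end{equation}
is a bijection from the plays that extend $\rho$ to the paths of $H_k$ that start in $s_k(\rho)$. It respects prefixes and current positions. It therefore matches $X$-strategies from $\rho$ with $\pos^{-1}(X)$-strategies from $s_k(\rho)$, and matches the paths that follow them.

\subsection{Computing the winning plays}
\label{sec-induction}

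\begin{algorithm}
\label{algo}
For $X\subseteq V$ and $\varphi$ of depth at most $k$, the set $\Solve(k,X,\varphi)$ of vertices of $H_k$ is computed as follows.
\begin{enumerate}
\item Let $\R\psi_1,\ldots,\R\psi_r$ be the outermost $\R$-subformulas of $\varphi$; there are none if $k=0$. Replace them by fresh propositions $p_1,\ldots,p_r$ to obtain an LTL formula $\theta$.
\item Let $H$ be a copy of $H_k$. For each $j\le r$, compute $W_j=\Solve(k-1,\emptyset,\psi_j)$, and add $p_j$ to the label of every vertex $(v,I)$ of $H$ such that $s\in W_j$ for all $(q,s)\in I$ with $q\in Q_F$.
\item Return the winning vertices of the LTL game $(H,\pos^{-1}(X),\theta)$.
\end{enumerate}
\end{algorithm}

\begin{proposition}
\label{prop-main}
For every $X\subseteq V$, every $\varphi$ of depth at most $k$ and every finite play $\rho$,
\[
\rho\in\Win_X(\varphi)\iff s_k(\rho)\in\Solve(k,X,\varphi).
\]
\end{proposition}

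\begin{proof}
We argue by induction on $k$. Let $\pi$ be an infinite play and $i$ a time. We first check that $p_j$ stands for $\R\psi_j$; for $k=0$ there is nothing to check. Write $s_k(\pi[0,i])=(v,I)$. By Definition~\ref{def-summary}, the summaries paired with an accepting state in $I$ are exactly the $s_{k-1}(\rho')$ with $\pi[0,i]\leadsto\rho'$. These $\rho'$ are finite plays, and $\psi_j$ has depth at most $k-1$. So the induction hypothesis and \eqref{eq-R} give
\begin{align*}
p_j\text{ labels }s_k(\pi[0,i])
&\iff s_{k-1}(\rho')\in W_j\text{ whenever }\pi[0,i]\leadsto\rho'\\
&\iff \rho'\in\Win_\emptyset(\psi_j)\text{ whenever }\pi[0,i]\leadsto\rho'\\
&\iff \pi,i\models\R\psi_j .
\end{align*}
Likewise, a proposition of $\varphi$ labels $s_k(\pi[0,i])$ exactly when it labels $\pi[i]$. These equivalences hold at all times $i$, and $\varphi$ and $\theta$ are built from their two sides by the same LTL connectives. Hence
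\[
\pi,i\models\varphi\iff\text{the path }s_k(\pi[0,i])\ s_k(\pi[0,i+1])\ldots\text{ of $H$ satisfies }\theta .
\]
Take $i=|\rho|-1$ and let $\pi$ range over the infinite plays that extend $\rho$. By \eqref{eq-paths}, an $X$-strategy enforces $\varphi$ from $\rho$ if and only if the matching strategy wins the game of Step~3 from $s_k(\rho)$.
\end{proof}

\subsection{\texorpdfstring{Complexity of $\FUS_n$}{Complexity of FUS(n)}}
\label{sec-complexity}

\begin{proof}[Proof of Theorem~\ref{theo-main}]
By \eqref{eq-top} and Proposition~\ref{prop-main}, it suffices to test whether $s_n(v_I)$ belongs to $\Solve(n,V_1,\varphi)$.

Let $c=|Q|(|V|+1)$ and $m_k=|Q|\,|S_k|$. Then $m_0=c$ and $m_{k+1}=c\,2^{m_k}$. Since $2c\le 2^c\le 2^{m_k}$, we get $2m_{k+1}\le 2^{2m_k}$, and thus $2|S_k|\le 2m_k\le\exp^k(2c)\le N$ for $k\le n$. By Lemma~\ref{lem-update}, the graphs $H_0,\ldots,H_n$ are built in time polynomial in $N$ and $|\varphi|$.

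Algorithm~\ref{algo} is called once for $\varphi$ and once for each occurrence of $\R$, so at most $|\varphi|$ times. Each call labels a graph with at most $N/2$ vertices and solves on it an LTL game whose formula has size at most $|\varphi|$. By Proposition~\ref{prop-ltl}, the total time is $N^{2^{O(|\varphi|)}}$.

Finally, let $n'=\max(2,n)$. The logarithm of the running time is at most
\[
\exp^{n'-1}(2c)\cdot 2^{O(|\varphi|)}\le\exp^{n'-1}\big(2c+O(|\varphi|)\big).
\]
As $c$ is polynomial in the size of the instance, $\FUS_n$ is in $n'$-EXPTIME.
\end{proof}

The proof also produces a strategy, so we recover the result of \cite{MP12} on forgetful strategies.

\begin{corollary}
For every positive instance of $\FUS$, a finite-memory fully-uniform strategy can be computed.
\end{corollary}

\begin{proof}
Proposition~\ref{prop-ltl} gives a finite-memory strategy that wins the last LTL game from $s_n(v_I)$. Player~1 simulates it in $\ga$, keeping in addition the summary $s_n(\rho)$ of the current play, which she updates by Lemma~\ref{lem-update}. The proof of Proposition~\ref{prop-main} shows that this strategy is fully-uniform.
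\end{proof}

\section{Discussion}
\label{sec-discussion}

The proof consists of Lemma~\ref{lem-update} and Proposition~\ref{prop-main}, followed by a count. It still takes one powerset per level of nesting, as the lower bounds of \cite{MPB13,BMP15} lead one to expect. The saving lies in the steps around the powerset.

In \cite[Section~5.1]{MP12}, a transition rule on sets of states and last output letters comes first, and its meaning is then established by an induction with four inclusions. Here the meaning is the definition, and the transition rule is the subset construction of one automaton. In \cite[Sections~5.2 and~5.3]{MP12}, the next round needs a transducer that reads and writes positions of the new arena. This calls for the closure of rational relations under composition, and for a proof that the whole logic is preserved. Here the output of the unchanged transducer is fed to the summaries of the previous depth, so these steps disappear. Model checking is no longer a separate phase either, since it is the case $X=\emptyset$ of the statement being proved.

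The finer estimate of \cite[Section~5.4]{MP12} is preserved, because $N$ depends on $\varphi$ only through its depth. For example, a fixed formula of depth one is handled in single exponential time in the size of the arena and of the transducer.

Transducer states are what distinguishes summaries from $k$-trees, and they cannot be dropped.

\begin{example}
Let the arena be a cycle with two positions. Relate a play to itself if its length is a multiple of $3$, and to nothing otherwise. The plays of lengths $2$ and $4$ end in the same position and have no related play, so they have the same $k$-tree. One move later, the first has a related play and the second has none. Thus $k$-trees with $k\ge1$ cannot be updated move by move for this relation.
\end{example}

Several relations, each with its own transducer and modality, are known to be manageable by the original method \cite{AMP14,BMP15}. In our proof, it is enough to let $s_{k+1}(w)$ record one set for each transducer and to let Step~2 consult the appropriate set. The count is unchanged if $|Q|$ denotes the total number of states.

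The argument does not apply to the strictly-uniform strategies of \cite{MP12}, for which $\R$ ranges over the outcomes of the strategy only. There the truth of $\R\psi$ depends on the strategy being sought, and \eqref{eq-R} fails.

\begin{thebibliography}{BMMR18}

\bibitem[AHK02]{AHK02}
R.~Alur, T.~A. Henzinger and O.~Kupferman.
Alternating-time temporal logic.
\emph{Journal of the ACM}, 49(5):672--713, 2002.

\bibitem[AMP14]{AMP14}
G.~Aucher, B.~Maubert and S.~Pinchinat.
Automata techniques for epistemic protocol synthesis.
arXiv:1404.0844, 2014.

\bibitem[Ber79]{Ber79}
J.~Berstel.
\emph{Transductions and Context-Free Languages}.
Teubner, 1979.

\bibitem[BG08]{BG08}
W.~Bekker and V.~Goranko.
Symbolic model checking of tense logics on rational Kripke models.
arXiv:0810.5516, 2008.

\bibitem[BMMR18]{BMMR18}
A.~Barri\`ere, B.~Maubert, A.~Murano and S.~Rubin.
Changing observations in epistemic temporal logic.
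arXiv:1805.06881, 2018.

\bibitem[BMP15]{BMP15}
L.~Bozzelli, B.~Maubert and S.~Pinchinat.
Uniform strategies, rational relations and jumping automata.
\emph{Information and Computation}, 242, 2015.

\bibitem[EL87]{EL87}
E.~A. Emerson and C.-L. Lei.
Modalities for model checking: branching time logic strikes back.
\emph{Science of Computer Programming}, 8(3), 1987.

\bibitem[Jur00]{Jur00}
M.~Jurdzi\'nski.
Small progress measures for solving parity games.
In \emph{STACS}, 2000.

\bibitem[Mey98]{Mey98}
R.~van der Meyden.
Common knowledge and update in finite environments.
\emph{Information and Computation}, 140(2), 1998.

\bibitem[MP12]{MP12}
B.~Maubert and S.~Pinchinat.
Uniform strategies.
INRIA Research Report 8144, arXiv:1212.0526, 2012.

\bibitem[MP14]{MP14}
B.~Maubert and S.~Pinchinat.
A general notion of uniform strategies.
\emph{International Game Theory Review}, 16(1), 2014.

\bibitem[MPB13]{MPB13}
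B.~Maubert, S.~Pinchinat and L.~Bozzelli.
The complexity of synthesizing uniform strategies.
In \emph{Strategic Reasoning}, EPTCS 112, pages 115--122, 2013. arXiv:1303.0798.

\bibitem[MS99]{MS99}
R.~van der Meyden and N.~V. Shilov.
Model checking knowledge and time in systems with perfect recall.
In \emph{FSTTCS}, 1999.

\bibitem[Pit07]{Pit07}
N.~Piterman.
From nondeterministic B\"uchi and Streett automata to deterministic parity automata.
\emph{Logical Methods in Computer Science}, 3(3), 2007.

\bibitem[PR89]{PR89}
A.~Pnueli and R.~Rosner.
On the synthesis of a reactive module.
In \emph{POPL}, pages 179--190, 1989.

\bibitem[VW94]{VW94}
M.~Y. Vardi and P.~Wolper.
Reasoning about infinite computations.
\emph{Information and Computation}, 115(1), 1994.

\end{thebibliography}

\end{document}
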